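\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem*{dfnbis}{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\QrWm}{\textnormal{\textsc{QrWm}}}
\newcommand{\CmD}{\textnormal{\textsc{CmD}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\supp}{\mathrm{supp}}
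\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\MA}{\mathrm{MA}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Resilience of Quadratically Regularized \\ Medians in Wasserstein Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we determine how far corrupted inputs can move the quadratically regularized $W_1$-median of Bonnet-Weill, Tacchi-B\'enard and Zaupa. These authors proved that it is H\"older resilient in $W_2$ with exponent $1/5$ when the anchor has a density bounded above and below on a convex body. We raise the exponent to $1/2$, and obtain Lipschitz resilience in $W_1$, for every anchor whose density is dominated by a function of bounded variation. We then show that in dimension $d \geq 2$, no anchor and no regularization parameter give better exponents. This follows from a construction that turns the near-singularities of any convex function into an attack involving four inputs. We finally identify the $W_1$-modulus of resilience of an arbitrary anchor up to a logarithmic factor, and characterize the anchors for which the median is single-valued and those for which it is H\"older resilient.
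\end{abstract}

\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

When probability distributions supplied by many sources are merged into one, some of the sources may be faulty or hostile. A single such source can send the Wasserstein barycenter \cite{AC} to infinity, whereas half of the total weight is needed to do so with the Wasserstein median \cite{CCE}. This guarantee does not make the influence of a small coalition uniformly small. The notion of \emph{Lipschitz resilience}, due to Allouah, Guerraoui, Hoang and Villemaud \cite{AGHV}, asks for precisely that: replacing inputs of total weight $\eps$ should move the output by $O(\eps)$, whatever the data. Bonnet-Weill, Tacchi-B\'enard and Zaupa \cite{BTZ} introduced its H\"older variant, in which $O(\eps)$ becomes $O(\eps^\alpha)$, together with the following aggregator.

\begin{dfnbis}[Quadratically regularized $W_1$-median]
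Fix $L>0$ and an \emph{anchor} $\nu_0 \in \cP_2(\R^d)$. For weights $\blambda$ in the simplex $\Delta^n$ and inputs $\bnu \in \cP_2(\R^d)^n$, set
\begin{equation}
\label{eq:QrWm}
\QrWm_L^{\blambda}(\bnu\,|\,\nu_0) := \operatorname*{argmin}_{\mu \in \cP_2(\R^d)} \cJ(\mu), \qquad \cJ(\mu) := \frac1L W_2^2(\nu_0,\mu) + \sum_{i=1}^n \lambda_i W_1(\nu_i,\mu).
\end{equation}
\end{dfnbis}

By \cite[Theorem 4.8]{BTZ}, this aggregator is H\"older resilient in $W_2$ with exponent $1/5$ if $\nu_0$ has a convex compact support on which its density is bounded above and away from zero. This leaves open what the true exponent is, whether a well-chosen anchor could make the aggregator Lipschitz resilient like its linearized counterpart \cite[Section 4.2]{BTZ}, and which anchors give any resilience at all.

These questions are related to the quantitative stability of optimal transport. The criterion of \cite[Theorem 3.11]{BTZ} converts a growth of order $k$ of the cost into the exponent $1/(k-1)$, and the estimates of \cite{DM,CDMbar} give $k=6$. Using bounds of Carlier, Delalande and M\'erigot \cite{CDM} on the oscillation of subdifferentials, M\'erigot \cite{Mer} has since improved the $W_1$-stability exponent of Brenier maps from $1/6$ to $1/4$ for bounded compactly supported densities. Ford \cite{Ford} extended this to upper Ahlfors regular sources, and Wang and Wang \cite{WW} treated $L^q$ changes of BV densities. The exponent $1/4$ is sharp \cite{Let} and corresponds to $k=4$, so feeding these results into the same criterion would give $1/3$. Our upper bound uses the same tools, in particular \cite[Lemma 2.4]{Ford}. It goes further by measuring both the growth of the cost and the effect of the attack in $L^1$.

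Most of the work lies in the lower bounds, for which we know of no earlier result on $\QrWm$. The sharpness examples of \cite{Let,Ford,WW} use specially chosen sources and freely chosen targets. Here the source is arbitrary, and the targets have to be minimizers of \eqref{eq:QrWm}. The latter constraint matters, since on the real line the aggregator is Lipschitz resilient for every anchor (Remark \ref{rem:Line}).

\paragraph{Contribution.} Let $\omega_p(\eps)$ be the largest $W_p$-displacement of the aggregator that inputs of total weight $\eps$ can cause. Let $\Omega(r)$ be the largest $\nu_0$-average of $\operatorname{diam} \partial\varphi(B(x,r))$ among convex functions $\varphi$ such that $\varphi - \frac12\|\cdot\|^2$ is $L/2$-Lipschitz. For $d \geq 2$ and $p \in [1,+\infty)$ we prove the following, where $c>0$ depends only on $d$.
\begin{itemize}
\item[$\diamond$] If $\nu_0 \leq w \cdot \Leb$ for some $w \in BV(\R^d)$, then
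\[
c\,L\,\eps^{1/p} \leq \omega_p(\eps) \leq L \Big( 4\pi \big( 2d\|w\|_{L^1} + L\,|Dw|(\R^d) \big)\, \eps \Big)^{1/p}.
\]
This covers all bounded compactly supported densities, as well as nondegenerate Gaussians. For $p=2$ it replaces $1/5$ by $1/2$, and for $p=1$ it gives Lipschitz resilience (Theorem \ref{thm:Sharp}).
\item[$\diamond$] The lower bound above holds for \emph{every} $\nu_0 \in \cP_2(\R^d)$. In particular, $\QrWm$ is never Lipschitz resilient in $W_2$ (Theorem \ref{thm:Sharp}).
\item[$\diamond$] For every $\nu_0 \in \cP_2(\R^d)$, one has
\[
\frac{c\,\Omega(L\eps)}{\log(5/\eps)} \leq \omega_1(\eps) \leq 2\,\Omega(L\eps).
\]
Hence the aggregator is H\"older resilient, in any $W_p$, exactly when $\Omega$ decays polynomially. It is single-valued for all inputs exactly when convex functions are differentiable $\nu_0$-almost everywhere (Theorem \ref{thm:Anchors}).
\item[$\diamond$] We find the optimal exponents for compactly supported anchors that are upper Ahlfors regular or have an $L^q$ density (Corollary \ref{cor:Rough}).
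\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries and elementary results}

This section fixes the notation and collects the facts on convex functions and duality that are used for both the upper and the lower bounds.

\subsection{The modulus of resilience}

Throughout, $\nu_0 \in \cP_2(\R^d)$, $L>0$ and $p \in [1,+\infty)$ are fixed, and $\tau := L/2$. We write $B(x,r)$ for closed Euclidean balls and $|A|$ for the Lebesgue measure of $A$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. The set of couplings of $\mu$ and $\nu$ is $\Gamma(\mu,\nu)$, and $\Gamma_o(\mu,\nu)$ is the subset of those that are optimal for the quadratic cost. We also use $\Gamma$ and $W_1$ for finite measures of equal mass, and refer to \cite{AGS} for the basic theory.

The functional $\cJ$ is narrowly lower semicontinuous, and second moments are bounded on its sublevel sets. The set \eqref{eq:QrWm} is therefore nonempty. As in \cite{BTZ}, we let $\CmD_{\blambda}(\bnu,\bnu') := \sum_{i \,:\, \nu_i \neq \nu_i'} \lambda_i$.

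\begin{dfn}[Modulus of resilience]
For $\eps \in [0,1]$, let $\omega_p(\eps)$ be the supremum of $W_p(\mu,\mu')$ over all $n \geq 1$, $\blambda \in \Delta^n$ and $\bnu,\bnu' \in \cP_2(\R^d)^n$ with $\CmD_{\blambda}(\bnu,\bnu') \leq \eps$, and all
\[
\mu \in \QrWm_L^{\blambda}(\bnu\,|\,\nu_0), \qquad \mu' \in \QrWm_L^{\blambda}(\bnu'\,|\,\nu_0).
\]
The aggregator is \emph{H\"older resilient in $W_p$ with exponent $\alpha>0$} if $\omega_p(\eps) \leq K\eps^\alpha$ on $[0,1]$ for some $K>0$.
\end{dfn}

The constant $K$ is thus independent of $n$ and $\blambda$, as is the one obtained in \cite{BTZ}. Note that $\omega_p(0)=0$ means that the aggregator is always single-valued.

\begin{lem}[Splitting an attack]
\label{lem:Split}
If $k \geq 1$ is an integer and $k\eps \leq 1$, then $\omega_p(k\eps) \leq k\,\omega_p(\eps)$.
\end{lem}

\begin{proof}
Let $\CmD_{\blambda}(\bnu,\bnu') \leq k\eps$. Replacing each input by $k$ copies of weight $\lambda_i/k$ does not change the cost. We may then pass from $\bnu$ to $\bnu'$ in $k$ steps, changing one copy of each mismatched input at each step. Each step has mismatch at most $\eps$, and the triangle inequality concludes.
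\end{proof}

\subsection{Convex functions and their oscillations}

For a convex function $\varphi : \R^d \to \R$ and $r \geq 0$, we define the \emph{Fenchel gap} and the \emph{oscillation}
\[
G_\varphi(x,y) := \varphi(x) + \varphi^*(y) - \langle x,y \rangle, \qquad D_r\varphi(x) := \operatorname{diam} \partial\varphi(B(x,r)).
\]
The gap is nonnegative and convex in $y$, and it vanishes exactly when $y \in \partial\varphi(x)$. The oscillation is upper semicontinuous, because $\partial\varphi$ is locally bounded and has a closed graph.

\begin{dfn}[Oscillation profile of the anchor]
Let $\cC_\tau$ be the set of convex functions $\varphi : \R^d \to \R$ such that $\varphi - \frac12\|\cdot\|^2$ is $\tau$-Lipschitz. The \emph{oscillation profile} of $\nu_0$ is
\[
\Omega(r) := \sup_{\varphi \in \cC_\tau} \int_{\R^d} D_r\varphi \dd\nu_0.
\]
\end{dfn}

If $\varphi \in \cC_\tau$ and $y \in \partial\varphi(x)$, then $\|y-x\| \leq \tau$. In particular,
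\begin{equation}
\label{eq:Crude}
D_r\varphi \leq 2r + 2\tau \leq 3L \qquad \text{whenever } r \leq L.
\end{equation}
Item $(a)$ of the next lemma is \cite[Lemma 2.4]{Ford}, whose proof we recall. Item $(b)$ is a converse.

\begin{lem}[Fenchel gap and oscillation]
\label{lem:Gap}
Let $\varphi : \R^d \to \R$ be convex, $y \in \partial\varphi(x)$ and $r \geq 0$.
\begin{enumerate}
\item[$(a)$] For every $y' \in \R^d$, one has $G_\varphi(x,y') \geq r \big( \|y'-y\| - D_r\varphi(x) \big)$.
\item[$(b)$] There is a unit vector $e$ such that $G_\varphi(x,y+te) \leq rt$ for all $0 \leq t \leq D_r\varphi(x)/2$.
\end{enumerate}
\end{lem}

\begin{proof}
For $(a)$, write $y'-y = \|y'-y\|e$ with $\|e\|=1$ and take $z \in \partial\varphi(x+re)$. Then
\[
G_\varphi(x,y') \geq \varphi(x) - \varphi(x+re) + r\langle e,y' \rangle \geq r\langle e,y'-z \rangle \geq r\big( \|y'-y\| - \|y-z\| \big).
\]
For $(b)$, there are $x' \in B(x,r)$ and $z \in \partial\varphi(x')$ with $\|z-y\| \geq D_r\varphi(x)/2$. We have
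\[
G_\varphi(x,z) = \varphi(x) - \varphi(x') - \langle z,x-x' \rangle \leq \langle y-z,x-x' \rangle \leq r\|z-y\|,
\]
and we conclude by convexity of $G_\varphi(x,\cdot)$ along the segment from $y$ to $z$.
\end{proof}

We shall also use the Monge--Amp\`ere measure $\MA(\varphi)(A) := |\partial\varphi(A)|$. It is a Radon measure, and for finite convex functions and $\theta>0$ it satisfies
\begin{equation}
\label{eq:MA}
\MA(\varphi+\psi) \geq \MA(\varphi) + \MA(\psi), \qquad \MA(\theta\varphi) = \theta^d\,\MA(\varphi),
\end{equation}
see \cite[Chapter 2]{Fig}.

\subsection{Duality for regularized medians}

For a $1$-Lipschitz function $u : \R^d \to \R$, let
\[
Q_u(x) := \min_{y \in \R^d} \Big\{ \frac{\|x-y\|^2}{2\tau} + u(y) \Big\}, \qquad R_u(x,y) := \frac{\|x-y\|^2}{2\tau} + u(y) - Q_u(x) \geq 0.
\]
We fix a Borel selection $P_u$ of minimizers, so that $R_u(x,P_u(x))=0$ and $\|P_u(x)-x\| \leq \tau$. The function $Q_u$ is $1$-Lipschitz, and $\varphi_u := \frac12\|\cdot\|^2 - \tau Q_u$ is the Legendre transform of $\frac12\|\cdot\|^2 + \tau u$. Hence
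\begin{equation}
\label{eq:GapR}
\varphi_u \in \cC_\tau \qquad \text{and} \qquad G_{\varphi_u} \leq \tau R_u.
\end{equation}
Now let $\bu = (u_1,\dots,u_n)$ be $1$-Lipschitz functions, let $\lambda_i \geq 0$ have sum at most one, and set
\[
u := \sum_{i=1}^n \lambda_i u_i, \qquad \cD(\bu) := \int Q_u \dd\nu_0 - \sum_{i=1}^n \lambda_i \int u_i \dd\nu_i.
\]
By the definition of $R_u$, every $\mu \in \cP_2(\R^d)$ satisfies
\begin{equation}
\label{eq:Lagrangian}
\cL(\mu,\bu) := \frac{W_2^2(\nu_0,\mu)}{2\tau} + \sum_{i=1}^n \lambda_i \int u_i \dd(\mu-\nu_i) = \cD(\bu) + \min_{\gamma \in \Gamma(\nu_0,\mu)} \int R_u \dd\gamma,
\end{equation}
and the minimum is attained at each $\gamma \in \Gamma_o(\nu_0,\mu)$. The Kantorovich--Rubinstein formula reads $\cJ(\mu) = \max_{\bu} \cL(\mu,\bu)$.

\begin{lem}[Growth of the cost]
\label{lem:Growth}
For all $\blambda \in \Delta^n$ and $\bnu \in \cP_2(\R^d)^n$, there is $\varphi \in \cC_\tau$ such that
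\[
\int G_\varphi \dd\gamma \leq \tau \big( \cJ(\mu) - \min \cJ \big)
\]
for every $\mu \in \cP_2(\R^d)$ and $\gamma \in \Gamma_o(\nu_0,\mu)$.
\end{lem}

\begin{proof}
The tuples $\bu$ with $u_i(0)=0$ form a convex set, which is compact for locally uniform convergence. On this set $\cL(\mu,\cdot)$ is affine, and continuous by dominated convergence. Moreover $\cL(\cdot,\bu)$ is convex along mixtures. Under these conditions, Fan's minimax theorem \cite[Theorem 2]{Fan} states that $\inf_\mu \max_{\bu} \cL = \max_{\bu} \inf_\mu \cL$. Taking $\mu = (P_u)_\sharp\nu_0$ in \eqref{eq:Lagrangian} shows that $\inf_\mu \cL(\mu,\bu) = \cD(\bu)$. Thus $\cD(\bu) = \min\cJ$ for some $\bu$, and $\varphi := \varphi_u$ works by \eqref{eq:GapR} and \eqref{eq:Lagrangian}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Upper bounds on the influence of corrupted inputs}

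In this section, we bound the modulus of resilience by the oscillation profile, and then estimate the profile of regular anchors.

\begin{thm}[The profile controls resilience]
\label{thm:Upper}
For every anchor $\nu_0 \in \cP_2(\R^d)$ and every $\eps \in [0,1]$,
\[
\omega_p(\eps)^p \leq 2L^{p-1}\,\Omega(L\eps).
\]
\end{thm}

\begin{proof}
Let $\cJ,\cJ'$ be the costs of two families with $\CmD_{\blambda}(\bnu,\bnu') \leq \eps$, let $\mu,\mu'$ be respective minimizers, and let $\varphi,\varphi'$ be given by Lemma \ref{lem:Growth}. Glue optimal plans into a random triple $(X,Y,Y')$ such that the laws of $(X,Y)$ and $(X,Y')$ lie in $\Gamma_o(\nu_0,\mu)$ and $\Gamma_o(\nu_0,\mu')$. By Lemma \ref{lem:Growth}, we have $Y \in \partial\varphi(X)$ and $Y' \in \partial\varphi'(X)$ almost surely. Hence $\|Y-Y'\| \leq 2\tau = L$, and
\[
W_p^p(\mu,\mu') \leq L^{p-1} I, \qquad \text{where } I := \E\|Y-Y'\|.
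\]
If $\eps=0$, we may take $\varphi'=\varphi$, and then $I \leq \Omega(0)$. Otherwise, Lemmas \ref{lem:Growth} and \ref{lem:Gap}-$(a)$ with $r = L\eps = 2\tau\eps$ give
\[
\cJ(\mu') - \cJ(\mu) \geq \frac1\tau\, \E\,G_\varphi(X,Y') \geq 2\eps\big( I - \Omega(L\eps) \big).
\]
The same bound holds for $\cJ'(\mu) - \cJ'(\mu')$. On the other hand, $\cJ-\cJ'$ is $2\eps$-Lipschitz for $W_1$. Adding the two bounds, we get
\[
4\eps\big( I - \Omega(L\eps) \big) \leq (\cJ-\cJ')(\mu') - (\cJ-\cJ')(\mu) \leq 2\eps\,W_1(\mu,\mu') \leq 2\eps I,
\]
that is, $I \leq 2\,\Omega(L\eps)$.
\end{proof}

The next estimate is a weighted version of \cite[Corollary 2.2]{CDM} and \cite[Theorem 2.2]{Ford}. Integrating a heat regularization by parts against a BV weight is an idea that appears in \cite[Remark 11]{WW}.

\begin{prop}[Oscillation against BV weights]
\label{prop:BV}
For every nonnegative $w \in BV(\R^d)$, every $\varphi \in \cC_\tau$ and $r \geq 0$,
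\[
\int_{\R^d} D_r\varphi(x)\,w(x) \dd x \leq 4\pi r \big( d\|w\|_{L^1} + \tau\,|Dw|(\R^d) \big).
\]
\end{prop}

\begin{proof}
As $\varphi$ is differentiable almost everywhere, we may suppose that $r>0$. At a point $x$ of differentiability, let $\psi(h) := \varphi(x+h) - \varphi(x) - \langle \nabla\varphi(x),h \rangle$, which is convex and nonnegative. If $z \in \partial\psi(h)$ with $\|h\| \leq r$, then $r\langle z,e \rangle \leq \psi(h+re)$ for every unit vector $e$. Therefore
\[
r\,D_r\varphi(x) \leq 2\max_{B(0,2r)} \psi = 2 \max_{\|e\|=1} \psi(2re).
\]
Let $Z$ be a standard Gaussian vector and $t := 2\pi r^2$. Conditionally on $\langle Z,e \rangle>0$, the mean of $\sqrt t Z$ is $2re$. Jensen's inequality thus gives $\psi(2re) \leq 2\,\E\,\psi(\sqrt t Z)$. Setting $g := \varphi - \frac12\|\cdot\|^2$ and $g_s := \E\,g(\cdot + \sqrt s Z)$, we obtain
\begin{equation}
\label{eq:Heat}
r\,D_r\varphi(x) \leq 4\,\E\,\psi(\sqrt t Z) = 2dt + 4\big( g_t(x) - g(x) \big).
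\end{equation}
For $s>0$, one has $\partial_s g_s = \frac12\Delta g_s$, $\|\nabla g_s\| \leq \tau$ and $|\Delta g_s| \leq C\tau/\sqrt s$. Integration by parts yields $\int w\,\Delta g_s \dd x \leq \tau|Dw|(\R^d)$, whence $\int (g_t-g)\,w \dd x \leq \frac t2\,\tau|Dw|(\R^d)$. It remains to integrate \eqref{eq:Heat} against $w$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Worst-case inputs for an arbitrary anchor}
\label{section:Lower}

In this section, we show that the oscillations of any $\varphi \in \cC_\tau$ can be exploited by an attacker.

\begin{thm}[Every oscillation yields an attack]
\label{thm:Lower}
Let $d \geq 2$. For every anchor $\nu_0 \in \cP_2(\R^d)$ and all $\varphi \in \cC_\tau$, $\eps \in [0,1]$ and $\delta>0$,
\[
\omega_p(\eps) \geq c\,\delta\,\nu_0\big( \{ D_{L\eps}\varphi \geq \delta \} \big)^{1/p}.
\]
\end{thm}

The proof has three parts. We first describe a local configuration of three inputs, called a switch, which admits two distant optimal states. We then use $\varphi$ to fit many disjoint switches to the anchor. Finally, a fourth input of small weight selects the state of all the switches at once. We fix the numerical constants
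\[
\kappa := 10^{-3}, \qquad \eta := 10^{-5}, \qquad \theta := 10^{-6}.
\]

\subsection{Switches and their potentials}

The two states of a switch lie near the endpoints of the two diagonals of a square, as in the textbook example of non-unique optimal plans.

\begin{dfn}[Switch]
\label{def:Switch}
Let $f : \R^d \to \R$ be $\kappa$-Lipschitz. Given $a>0$, $z \in \R^d$ and orthonormal vectors $e_1,e_2$, set
\[
p_1 := -e_1-e_2, \qquad p_2 := -e_1+e_2, \qquad p_3 := e_1+e_2, \qquad p_4 := e_1-e_2,
\]
and $\Lambda(y) := \dist\big( y,\{z-2ae_1,z+2ae_1\} \big) - \sqrt2\,a$. An \emph{$f$-switch} of size $a$, center $z$ and mass $m>0$ consists of four positive measures $\sigma_1,\dots,\sigma_4$ of mass $m$ whose supports satisfy
\[
V_k := \supp(\sigma_k) \subset B(z+ap_k,\kappa a) \cap \{ \Lambda = f - f(z) \}.
\]
We write $V := V_1 \cup \dots \cup V_4$. The \emph{states} of the switch are $\sigma^+ := \sigma_1+\sigma_3$ and $\sigma^- := \sigma_2+\sigma_4$, and its \emph{inputs} are
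\[
\xi_1 := \sigma_1+\sigma_2, \qquad \xi_2 := \sigma_3+\sigma_4, \qquad \xi_3 := m\big( \delta_{z-2ae_1} + \delta_{z+2ae_1} \big).
\]
\end{dfn}

The triangle with vertices $-2e_1$, $p_1$, $p_4$ has an angle of $135^\circ$ at $p_1$. As this exceeds $120^\circ$, its Torricelli point is that vertex, and it stays there under small perturbations. This is the reason behind item $(b)$ below.

\begin{lem}[Potentials of a switch]
\label{lem:Switch}
Every $f$-switch admits $1$-Lipschitz functions $U_1,U_2,U_3 : \R^d \to \R$ with the following properties.
\begin{enumerate}
\item[$(a)$] $\int U_i \dd(\sigma^\pm - \xi_i) = W_1(\sigma^\pm,\xi_i)$ for each $i$ and both signs.
\item[$(b)$] $U_1+U_2+U_3 \geq f - f(z) + \frac15\dist(\cdot,V)$ on $\R^d$, with equality on $V$.
\item[$(c)$] $U_i(y) \geq \max\{ -\frac32a,\ \|y-z\|-4a \}$ on $\R^d$, and $U_i \leq \frac32a$ on $V \cup \supp(\xi_i)$.
\end{enumerate}
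\end{lem}

\begin{proof}
After translating and rescaling, we may suppose that $a=1$, $z=0$ and $f(0)=0$. Below, $v$ ranges over $V_1 \cup V_2$ and $\tilde v$ over $V_3 \cup V_4$. We call the pair $(v,\tilde v)$ \emph{horizontal} if it lies in $V_1 \times V_4$ or $V_2 \times V_3$, and \emph{diagonal} otherwise.

Choose $1$-Lipschitz functions $w',w''$ with $w'(p_1) = w''(p_2) = -1$ and
\[
\int w' \dd(\sigma_4-\sigma_1) = W_1(\sigma_1,\sigma_4), \qquad \int w'' \dd(\sigma_3-\sigma_2) = W_1(\sigma_2,\sigma_3).
\]
Let $w := w'$ on $V_1 \cup V_4$ and $w := w''$ on $V_2 \cup V_3$. Then $|w(v)+1| \leq \kappa$ and $w(\tilde v) \leq 1+\kappa$. Diagonal pairs are at distance at least $2\sqrt2-2\kappa > 2+2\kappa$, so every pair satisfies
\begin{equation}
\label{eq:w}
w(\tilde v) - w(v) \leq \min\{ \|\tilde v-v\|,\ 2+2\kappa \}.
\end{equation}
On the supports of $W_1$-optimal plans from $\sigma_1$ to $\sigma_4$ and from $\sigma_2$ to $\sigma_3$, one has $w(\tilde v)-w(v) = \|\tilde v-v\|$. By compactness, every point of $V$ belongs to such a pair. In particular $|w| \leq 1+\kappa$ on $V$. Define
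\[
U_1(y) := \min_{v} \big\{ w(v) + \|y-v\| \big\}, \qquad U_2(y) := \min_{\tilde v} \big\{ -w(\tilde v) + \|y-\tilde v\| \big\}, \qquad U_3 := \Lambda.
\]
The pairs just described show that $U_1 \leq w$ and $U_2 \leq -w$ on $V$, while \eqref{eq:w} gives $U_1+U_2 \geq 0$ everywhere. Hence $U_1 = w = -U_2$ on $V$. Item $(c)$ and the equality in $(b)$ follow at once.

For $(a)$, note that
\[
\sigma^+-\xi_1 = \xi_2-\sigma^- = \sigma_3-\sigma_2, \qquad \sigma^--\xi_1 = \xi_2-\sigma^+ = \sigma_4-\sigma_1.
\]
As $W_1$ depends only on the difference of its arguments, this settles $i=1,2$. For $i=3$, sending each point to the nearest of $\pm2e_1$ transports either state onto $\xi_3$. The cost of this transport equals the lower bound $\int \Lambda \dd(\sigma^\pm-\xi_3)$, so it is optimal.

We turn to the inequality in $(b)$. Fix $y$, and let $v,\tilde v$ attain the minima in $U_1(y)$ and $U_2(y)$. We claim that there is a vector $q$ with
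\begin{equation}
\label{eq:q}
\|q\| \leq 1, \qquad \|q-e_1\| \leq 10\kappa, \qquad w(\tilde v)-w(v) \leq \langle q,\tilde v-v \rangle.
\end{equation}
Let $e := (\tilde v-v)/\|\tilde v-v\|$. For a horizontal pair, $\|e-e_1\| \leq 2\kappa$ and we take $q := e$. For a diagonal pair we take $q := (1-5\kappa)e_1 + 5\kappa e$, and use \eqref{eq:w} together with
\[
\langle q,\tilde v-v \rangle \geq (1-5\kappa)(2-2\kappa) + 5\kappa(2\sqrt2-2\kappa) \geq 2+2\kappa.
\]

Suppose that $y$ is at least as close to $-2e_1$ as to $2e_1$, and put $h := y-v$. From \eqref{eq:q} and $\|y-\tilde v\| \geq \langle q,\tilde v-y \rangle$, we get
\[
U_1(y) + U_2(y) \geq \|h\| - \langle q,h \rangle.
\]
The unit vector $q' := (v+2e_1)/\|v+2e_1\|$ is within $2\kappa$ of one of the vectors $(e_1 \pm e_2)/\sqrt2$. Since $\Lambda(v)=f(v)$, convexity of the norm gives $\Lambda(y)-f(y) \geq \langle q',h \rangle - \kappa\|h\|$. Adding the two inequalities, we find
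\[
(U_1+U_2+U_3-f)(y) \geq \big( 1 - \|q'-q\| - \kappa \big)\|h\| \geq \Big( 1 - \sqrt{2-\sqrt2} - 13\kappa \Big)\|h\| \geq \frac{\|h\|}{5}.
\]
If $y$ is closer to $2e_1$, put $h := y-\tilde v$ instead. Then $U_1(y)+U_2(y) \geq \|h\| + \langle q,h \rangle$, and the same computation applies with $-q$ in place of $q$ and $q' := (\tilde v-2e_1)/\|\tilde v-2e_1\|$. In both cases $\|h\| \geq \dist(y,V)$.
\end{proof}

We call a family of switches of the same size $a$ \emph{separated} if their centers $z_j$ are at mutual distances at least $20a$. The directions $e_1,e_2$ may vary within the family. Objects attached to the $j$-th switch carry a superscript $j$, and we now let $V_k := \bigcup_j V_k^j$ and $V := \bigcup_j V^j$. These sets are closed.

\begin{lem}[Gluing the potentials]
\label{lem:Glue}
For every nonempty separated family of $f$-switches, there are $1$-Lipschitz functions $u_1,u_2,u_3$ that satisfy Lemma \ref{lem:Switch}-$(a)$ for all the switches simultaneously, and such that $b := u_1+u_2+u_3-f$ vanishes on $V$ and obeys
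\begin{equation}
\label{eq:b}
\min\big\{ a,\ \tfrac15\dist(\cdot,V) \big\} \leq b \leq 15a.
\end{equation}
\end{lem}

\begin{proof}
Let $\tilde U_i^j := U_i^j - \frac13(f-f(z_j))$, and define $u_i$ as the following infimum of $1$-Lipschitz functions:
\[
u_i := \min\Big\{ \tfrac13f+5a,\ \inf_j \big( U_i^j + \tfrac13f(z_j) \big) \Big\} = \tfrac13f + \min\Big\{ 5a,\ \inf_j \tilde U_i^j \Big\}.
\]
By Lemma \ref{lem:Switch}-$(c)$, we have $\tilde U_i^j \geq -2a$ everywhere, $\tilde U_i^j(y) \geq 5a$ if $\|y-z_j\| \geq 10a$, and $\tilde U_i^j \leq 2a$ on $V^j \cup \supp(\xi_i^j)$. At any point, at most one index $j$ can therefore give a value below $5a$, and it is the same for all $i$. It follows that $u_i = U_i^j + \frac13f(z_j)$ on $V^j \cup \supp(\xi_i^j)$, which gives property $(a)$ and $b=0$ on $V$.

The bound $b \leq 15a$ is clear. If one of the three minima equals $5a$ at $y$, then $b(y) \geq 5a-4a = a$. Otherwise $b(y) = \sum_i \tilde U_i^j(y)$ for a single $j$, and Lemma \ref{lem:Switch}-$(b)$ applies.
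\end{proof}

\subsection{Extracting switches from a convex function}

We now build switches whose two states are both almost optimal destinations for one and the same part of the anchor.

\begin{prop}[Switches adapted to the anchor]
\label{prop:Extract}
Let $d \geq 2$, $\varphi \in \cC_\tau$, $r \in [0,L]$, $\delta>0$ and $\lambda \in [\frac14,\frac13]$. Suppose that $E := \{D_r\varphi \geq \delta\}$ satisfies $\nu_0(E)>0$. Then there exist
\begin{enumerate}
\item[$(i)$] a convex function $\Phi : \R^d \to \R$ such that $f := (\Phi^* - \frac12\|\cdot\|^2)/(\lambda\tau)$ is $\kappa$-Lipschitz;
\item[$(ii)$] a separated family of $f$-switches of size $a \in [c\delta,\theta\tau]$, whose masses add up to $M \geq c\,\nu_0(E)$;
\item[$(iii)$] a measure $\nu_* \leq \nu_0$ of mass $2M$, and plans $\gamma^\pm \in \Gamma\big( \nu_*,\sum_j \sigma^{\pm,j} \big)$ concentrated on the pairs $(x,y)$ with $G_\Phi(x,y) \leq 4ar$ and $\|x-y\| \leq \tau$.
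\end{enumerate}
\end{prop}

\begin{proof}
\textbf{Step 1: spreading the anchor.} The anchor may be singular, so we first construct a potential that spreads it over sets of large volume. Let $\ell := \tau/5$. Averaging over the translates of the lattice $8\ell\Z^d$, we find one translate $\{x_k\}$ for which the masses $m_k$ of the measures $\rho_k := \nu_0|_{E \cap B(x_k,\ell)}$ satisfy $\sum_k m_k \geq c\,\nu_0(E)$. We discard the indices with $m_k=0$.

By Brenier's theorem, some convex function $\psi_k$ on the open ball $\{\|y\|<\ell\}$ has a gradient that pushes the uniform probability on this ball to $\rho_k/m_k$. Its conjugate $v_k(x) := \sup_{\|y\|<\ell} \{ \langle x,y \rangle - \psi_k(y) \}$ is convex and $\ell$-Lipschitz, and we normalize it by $v_k(x_k)=0$. Since $y \in \partial v_k(\nabla\psi_k(y))$ for almost every $y$ in the ball,
\begin{equation}
\label{eq:MAv}
\MA(v_k) \geq |B(0,\ell)|\,\rho_k/m_k.
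\end{equation}
The function $b_k := \big( v_k + 2\ell^2 - \frac12\|\cdot-x_k\|^2 \big)_+$ is positive on $B(x_k,\ell)$ and vanishes outside $B(x_k,4\ell)$. It is therefore $5\ell$-Lipschitz. Moreover $\frac12\|\cdot\|^2 + b_k$ is the maximum of two convex functions. Hence
\[
\varphi_1 := \tfrac12\|\cdot\|^2 + \sup_k b_k
\]
belongs to $\cC_\tau$, and it differs from $v_k$ by an affine function near $B(x_k,\ell)$. We set
\[
\Phi := \tfrac{1-2\theta}{2}\|\cdot\|^2 + \theta\varphi + \theta\varphi_1 \in \cC_{2\theta\tau}.
\]
As $\Phi$ is strongly convex, $\Phi^*$ is finite and continuously differentiable. The map $X := \nabla\Phi^*$ satisfies $\|X(y)-y\| \leq 2\theta\tau$. Thus $f$ is Lipschitz with constant $8\theta \leq \eta \leq \kappa$, which proves $(i)$.

Since $X_\sharp\Leb = \MA(\Phi)$, it follows from \eqref{eq:MA} and \eqref{eq:MAv} that $\rho_k \leq Cm_k\ell^{-d}\,X_\sharp\Leb$. Composing the Radon--Nikodym derivative with $X$, we obtain a Borel function $h_k$, vanishing outside $X^{-1}(E) \cap B(x_k,2\ell)$, such that
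\begin{equation}
\label{eq:hk}
X_\sharp(h_k \cdot \Leb) = \rho_k, \qquad 0 \leq h_k \leq Cm_k\ell^{-d}.
\end{equation}

\textbf{Step 2: segments with a small gap.} Let $a_0 := \theta\delta/8$, so that $a_0 \leq \theta\tau$ by \eqref{eq:Crude}. Take $y \in X^{-1}(E)$ and put $x := X(y)$. The sum rule for subdifferentials gives $y = \theta y_0 + y_1$ with $y_0 \in \partial\varphi(x)$ and $y_1 \in \partial(\Phi-\theta\varphi)(x)$. For every $h \in \R^d$, we then have
\[
G_\Phi(x,y+h) = \sup_{x'} \big\{ \langle y+h,x'-x \rangle - \Phi(x') + \Phi(x) \big\} \leq \theta\,G_\varphi(x,y_0+h/\theta).
\]
Lemma \ref{lem:Gap}-$(b)$ thus provides a unit vector $e(y)$ with
\begin{equation}
\label{eq:Segment}
G_\Phi\big( X(y),y+te(y) \big) \leq rt \qquad \text{for } 0 \leq t \leq 4a_0.
\end{equation}
The admissible pairs $(y,e)$ form a closed set with compact sections, so $e(\cdot)$ can be chosen Borel.

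\textbf{Step 3: pairing the segments.} Fix $k$. Covering the unit sphere by at most $C$ caps of radius $\eta$, we find a unit vector $e_2$ such that $S := \{ y \in X^{-1}(E) : \|e(y)-e_2\| \leq \eta \}$ satisfies $\int_S h_k \geq c_0m_k$, with $c_0=c_0(d)>0$. Let
\[
\beta_k := \frac{c_0m_k}{2|B(0,2\ell)|}, \qquad A := S \cap \{ h_k \geq \beta_k \}.
\]
Then $\int_A h_k \geq c_0m_k/2$, so \eqref{eq:hk} gives $|A| \geq c_1\ell^d$ with $c_1=c_1(d)>0$.

As $d \geq 2$, we may pick a unit vector $e_1$ orthogonal to $e_2$. We now use the averaging argument of Poincar\'e recurrence. Let $K := \lceil 2|B(0,4)|/c_1 \rceil$. The sets $A_i := A + (2ia_0/K)e_1$, $1 \leq i \leq K$, lie in $B(x_k,4\ell)$. By the Cauchy--Schwarz inequality for the sum of their indicators,
\[
\sum_{i,i'=1}^K |A_i \cap A_{i'}| \geq \frac{K^2|A|^2}{|B(0,4\ell)|}.
\]
The terms $i=i'$ contribute at most half of the right-hand side. Hence $|A_i \cap A_{i'}| \geq c\ell^d$ for some $i \neq i'$. With $a := |i-i'|a_0/K \in [a_0/K,a_0]$, this means that
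\[
O := \{ o \in \R^d : o-ae_1 \in A \text{ and } o+ae_1 \in A \}
\]
has measure at least $c\ell^d$. Averaging over the translates of $20a\Z^d$, we find finitely many points $o_j$ of one translate such that the sets $O_j := O \cap B(o_j,\eta a)$ have positive measure and $\sum_j |O_j| \geq c\ell^d$.

All these objects depend on $k$, but $a$ takes fewer than $K$ values. Keeping only the indices $k$ associated with a suitable one of them, we may suppose that $a$ is independent of $k$ and that still $\sum_k m_k \geq c\,\nu_0(E)$.

\textbf{Step 4: sliding along the segments.} For each $k$ and $j$, let $z_j := o_j+2ae_2$, and let $\Lambda$ be the function of Definition \ref{def:Switch} for this center. Take $y \in O_j \pm ae_1$. For $t \in [0,4a]$, the point $y+te(y)$ is within $5\eta a$ of $z_j \pm ae_1 + (t-2a)e_2$, and so within $3a$ of $z_j$. Since $f$ is $\eta$-Lipschitz, the continuous function $H(t) := (\Lambda-f)(y+te(y)) + f(z_j)$ satisfies
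\[
\Big| H(t) - \Big( \sqrt{a^2+(t-2a)^2} - \sqrt2\,a \Big) \Big| \leq 8\eta a < \frac{\kappa a}{4}.
\]
The expression in parentheses vanishes at $t=a$ and $t=3a$. Its slope has modulus at least $1/2$ on the intervals $|t-a| \leq \kappa a/2$ and $|t-3a| \leq \kappa a/2$. Thus $H$ has a zero in each interval. Let $T_\downarrow(y)$ and $T_\uparrow(y)$ be the points $y+te(y)$ given by the smallest zero in the first and second interval respectively. These maps are Borel and take values in $\{\Lambda = f-f(z_j)\}$. Their values are within $\kappa a$ of $z_j \pm ae_1 - ae_2$ and $z_j \pm ae_1 + ae_2$ respectively.

Let $\pi_j$ and $\pi_j'$ be the restrictions of $\frac12\beta_k\Leb$ to $O_j-ae_1$ and $O_j+ae_1$. The measures
\[
\sigma_1^j := (T_\downarrow)_\sharp\pi_j, \qquad \sigma_2^j := (T_\uparrow)_\sharp\pi_j, \qquad \sigma_3^j := (T_\uparrow)_\sharp\pi_j', \qquad \sigma_4^j := (T_\downarrow)_\sharp\pi_j'
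\]
form an $f$-switch of mass $\frac12\beta_k|O_j|$. Summing over $j$ and $k$ gives $M \geq c\sum_k m_k \geq c\,\nu_0(E)$. Centers with the same $k$ are at least $20a$ apart by construction. So are centers with different $k$, because $\|z_j-x_k\| \leq 2\ell+3a$ and $a \leq 5\theta\ell$. This proves $(ii)$.

Finally, we sum over all the switches to define $\nu_* := \sum X_\sharp(\pi_j+\pi_j')$ and
\[
\gamma^+ := \sum \big( (X,T_\downarrow)_\sharp\pi_j + (X,T_\uparrow)_\sharp\pi_j' \big), \qquad \gamma^- := \sum \big( (X,T_\uparrow)_\sharp\pi_j + (X,T_\downarrow)_\sharp\pi_j' \big).
\]
For each $k$ one has $\sum_j (\pi_j+\pi_j') \leq \beta_k\Leb|_A \leq h_k \cdot \Leb$, whence $\nu_* \leq \sum_k \rho_k \leq \nu_0$. The rest of $(iii)$ follows from \eqref{eq:Segment} and $2\theta\tau+4a \leq \tau$.
\end{proof}

\subsection{Operating the switches}

The two states are only approximately optimal. To find exact minimizers close to each of them, we add a small multiple of the distance to the desired state, as in Ekeland's principle \cite{Eke}. An attacker can do this simply by submitting that state as an input.

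\begin{prop}[An attack with four inputs]
\label{prop:Attack}
Let $d \geq 2$, $\varphi \in \cC_\tau$, $\delta>0$ and $\eps \in [0,\frac14]$. Set $r := L\eps/1000$, $\lambda := (1-\eps)/3$ and $\blambda := (\lambda,\lambda,\lambda,\eps)$. Then there are measures $\nu_1,\nu_2,\nu_3,\mu^+,\mu^- \in \cP_2(\R^d)$ and $\hat\mu^\pm \in \QrWm_L^{\blambda}\big( (\nu_1,\nu_2,\nu_3,\mu^\pm)\,|\,\nu_0 \big)$ such that
\[
W_p(\hat\mu^+,\hat\mu^-) \geq c\,\delta\,\nu_0\big( \{ D_r\varphi \geq \delta \} \big)^{1/p}.
\]
\end{prop}

\begin{proof}
We may suppose that the right-hand side is positive. We apply Proposition \ref{prop:Extract} and then Lemma \ref{lem:Glue}, and set $\bu := (u_1,u_2,u_3)$ and $u := \lambda(u_1+u_2+u_3) = \lambda(f+b)$.

\smallskip
\textbf{Step 1: the inputs.} With $\mu_0 := (P_u)_\sharp(\nu_0-\nu_*)$, define the probability measures
\[
\nu_i := \mu_0 + \sum_j \xi_i^j \quad (i=1,2,3), \qquad \mu^\pm := \mu_0 + \sum_j \sigma^{\pm,j}.
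\]
Each is obtained from $\nu_0$ by displacements of length at most $\tau+4a$, so it belongs to $\cP_2(\R^d)$. Let $\cJ_0 := \frac1L W_2^2(\nu_0,\cdot) + \lambda\sum_{i=1}^3 W_1(\nu_i,\cdot)$, and let $\cL$ and $\cD$ refer to these three inputs. By Lemma \ref{lem:Glue},
\[
W_1(\nu_i,\mu^\pm) \leq \sum_j W_1(\xi_i^j,\sigma^{\pm,j}) = \int u_i \dd(\mu^\pm-\nu_i),
\]
so that $\cJ_0(\mu^\pm) = \cL(\mu^\pm,\bu)$.

We have $\tau u \geq \Phi^* - \frac12\|\cdot\|^2$, with equality on $V$. This gives $\tau Q_u \geq \frac12\|\cdot\|^2 - \Phi$, and then $\tau R_u(x,y) \leq G_\Phi(x,y)$ for $y \in V$. Testing \eqref{eq:Lagrangian} with the plan $\gamma^\pm + (\Id,P_u)_\sharp(\nu_0-\nu_*)$ yields
\begin{equation}
\label{eq:Almost}
\cJ_0(\mu^\pm) \leq \cD(\bu) + \frac{4ar}{\tau} \cdot 2M = \cD(\bu) + 0.016\,aM\eps.
\end{equation}
Let $\hat\mu^\pm$ minimize the full cost $\cJ_0 + \eps W_1(\mu^\pm,\cdot)$. When $\eps=0$ we choose $\hat\mu^\pm := \mu^\pm$, which is allowed by \eqref{eq:Almost} since $\cJ_0 \geq \cD(\bu)$. For $\hat\gamma^\pm \in \Gamma_o(\nu_0,\hat\mu^\pm)$, minimality and \eqref{eq:Lagrangian} give
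\[
\cD(\bu) + \int R_u \dd\hat\gamma^\pm + \eps W_1(\mu^\pm,\hat\mu^\pm) \leq \cJ_0(\mu^\pm).
\]
Together with \eqref{eq:Almost} and $\eps \leq \frac14$, this shows that
\begin{equation}
\label{eq:Close}
W_1(\mu^\pm,\hat\mu^\pm) \leq 0.016\,aM, \qquad \int R_u \dd\hat\gamma^\pm \leq 0.004\,aM.
\end{equation}

\textbf{Step 2: an almost empty shell.} Let $\Sigma := \{ a/2 \leq \dist(\cdot,V) \leq a \}$. We claim that
\begin{equation}
\label{eq:Shell}
R_u(x,y) \geq a/50 \qquad \text{for all } x \in \R^d \text{ and } y \in \Sigma.
\end{equation}
Let $v \in V$ be nearest to $y$, and put $t := \|y-v\|$, $s := 10^{-3}$ and $y' := v+(y-v)/s$. Then $y = (1-s)v+sy'$, and $|f(y)-(1-s)f(v)-sf(y')| \leq 2\kappa t$. Using $R_u \geq 0$, $b(v)=0$, \eqref{eq:b} and $a \leq \theta\tau$, we get
\begin{align*}
R_u(x,y) &\geq R_u(x,y) - (1-s)R_u(x,v) - sR_u(x,y') \\
&= u(y) - (1-s)u(v) - su(y') - \frac{(1-s)t^2}{2s\tau} \\
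&\geq \lambda\Big( \frac t5 - 15sa - 2\kappa t \Big) - \frac{a^2}{2s\tau} \;\geq\; 0.021\,a - 0.0005\,a.
\end{align*}
This proves \eqref{eq:Shell}. By \eqref{eq:Close}, it follows that $\hat\mu^\pm(\Sigma) \leq 0.2\,M$.

\smallskip
\textbf{Step 3: mass has to cross the shell.} Let $N := \{ \dist(\cdot,V_1) \leq a/2 \}$ and $N' := \{ \dist(\cdot,V_1) < a \}$. The sets $V_2,V_3,V_4$ are at distance at least $(2-2\kappa)a$ from $V_1$. Hence they do not meet $N'$, and $N' \setminus N \subset \Sigma$. Take a $2/a$-Lipschitz function $\chi : \R^d \to [0,1]$ equal to $1$ on $N$ and to $0$ outside $N'$. Then $\int \chi \dd(\mu^+-\mu^-) = M$, and \eqref{eq:Close} gives
\[
\hat\mu^+(N) - \hat\mu^-(N') \geq \int \chi \dd(\hat\mu^+-\hat\mu^-) - \hat\mu^+(\Sigma) - \hat\mu^-(\Sigma) \geq (1-0.064-0.4)M \geq \frac M2.
\]
Every coupling of $\hat\mu^+$ and $\hat\mu^-$ therefore moves a mass at least $M/2$ over a distance at least $a/2$. Thus $W_p(\hat\mu^+,\hat\mu^-) \geq \frac a2(M/2)^{1/p}$, and we conclude by Proposition \ref{prop:Extract}-$(ii)$.
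\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Lower}]
If $\eps \leq 1/4000$, we apply Proposition \ref{prop:Attack} with $1000\,\eps$ in place of $\eps$, and use Lemma \ref{lem:Split}. Taking in particular $\varphi = \frac12\|\cdot\|^2$, for which $D_r\varphi = 2r$ everywhere, we find that $\omega_p(1/4000) \geq cL$. This settles the case $\eps > 1/4000$, because $\omega_p$ is nondecreasing and $\{D_{L\eps}\varphi \geq \delta\}$ is empty for $\delta>3L$ by \eqref{eq:Crude}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimal exponents and resilient anchors}

In this last section, we combine the two bounds. We begin with the sharp form of \cite[Theorem 4.8]{BTZ}.

\begin{thm}[Optimal resilience of quadratically regularized $W_1$-medians]
\label{thm:Sharp}
Let $\nu_0 \in \cP_2(\R^d)$, $L>0$, $p \in [1,+\infty)$ and $\eps \in [0,1]$.
\begin{enumerate}
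\item[$(a)$] If $\nu_0 \leq w \cdot \Leb$ for some $w \in BV(\R^d)$, then
\[
\omega_p(\eps) \leq L \Big( 4\pi \big( 2d\|w\|_{L^1} + L\,|Dw|(\R^d) \big)\,\eps \Big)^{1/p}.
\]
\item[$(b)$] If $d \geq 2$, then $\omega_p(\eps) \geq c\,L\,\eps^{1/p}$, with no further assumption on $\nu_0$.
\end{enumerate}
\end{thm}

\begin{proof}
Item $(a)$ follows from Theorem \ref{thm:Upper} and Proposition \ref{prop:BV}. For $(b)$, denote by $x_1$ the first coordinate of $x$, and for $s \in [0,L]$ let
\[
\varphi_s(x) := \tfrac12\|x\|^2 - \tfrac12\dist(x_1,s+L\Z)^2.
\]
This is a supremum of convex functions and the second term is $\tau$-Lipschitz, so $\varphi_s \in \cC_\tau$. Its subdifferential has diameter $L$ on the hyperplanes $\{x_1 \in s+L/2+L\Z\}$. If $s$ is uniformly distributed, any given point is within $L\eps$ of these hyperplanes with probability $\min\{1,2\eps\}$. Hence $\nu_0(\{D_{L\eps}\varphi_s \geq L\}) \geq \eps$ for some $s$, and Theorem \ref{thm:Lower} applies.
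\end{proof}

\begin{rem}[On the scope of Theorem \ref{thm:Sharp}]
Taking for $w$ a multiple of the indicator of a ball, we see that $(a)$ covers the anchors of \cite[Theorem 4.8]{BTZ}. Neither the convexity of the support nor a lower bound on the density is needed. For the standard Gaussian anchor, it gives $\omega_2(\eps)^2 \leq 4\pi L^2(2d+L\sqrt d)\,\eps$.

The lower bound is already seen with equal weights. For $n=3k+1$ with $k \geq 1$, apply Proposition \ref{prop:Attack} with $\eps=1/n$ and a suitable $\varphi_s$, and repeat each of $\nu_1,\nu_2,\nu_3$ exactly $k$ times. Changing one input out of $n$ then moves the aggregator by at least $cL/\sqrt n$ in $W_2$.
\end{rem}

\begin{thm}[Characterization of resilient anchors]
\label{thm:Anchors}
Let $d \geq 2$, $\nu_0 \in \cP_2(\R^d)$ and $L>0$.
\begin{enumerate}
\item[$(a)$] For every $\eps \in (0,1]$,
\[
\frac{c\,\Omega(L\eps)}{\log(5/\eps)} \leq \omega_1(\eps) \leq 2\,\Omega(L\eps).
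\]
\item[$(b)$] For any $p \in [1,+\infty)$, the aggregator is H\"older resilient in $W_p$ with some exponent if and only if $\Omega(r) = O(r^\alpha)$ as $r \to 0$ for some $\alpha>0$. In that case, the supremum of these $\alpha$ equals the supremum of the resilience exponents in $W_1$.
\item[$(c)$] The aggregator is single-valued for all weights and inputs if and only if every convex function $\R^d \to \R$ is differentiable $\nu_0$-almost everywhere. Otherwise, uniqueness already fails for three inputs of equal weights.
\end{enumerate}
\end{thm}

\begin{proof}
The upper bound in $(a)$ is Theorem \ref{thm:Upper}. For the lower bound, let $K := \omega_1(\eps)/c$, where $c$ is the constant of Theorem \ref{thm:Lower}. Then $\nu_0(\{D_{L\eps}\varphi \geq \delta\}) \leq K/\delta$ for all $\varphi \in \cC_\tau$ and $\delta>0$. The choice $\varphi = \frac12\|\cdot\|^2$ shows that $K \geq 2L\eps$. By \eqref{eq:Crude}, every $\varphi \in \cC_\tau$ therefore satisfies
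\[
\int D_{L\eps}\varphi \dd\nu_0 \leq 2L\eps + \int_{2L\eps}^{3L} \frac K\delta \dd\delta \leq K\log(5/\eps).
\]
Item $(b)$ follows from $(a)$, Theorem \ref{thm:Upper} and the inequality $\omega_1 \leq \omega_p$.

If the condition in $(c)$ holds, then $\Omega(0)=0$, and $\omega_1(0)=0$ by Theorem \ref{thm:Upper}. If it fails, some convex function $\phi$ is non-differentiable on a subset of positive $\nu_0$-measure of an open ball. Replacing $\phi$ by the supremum of its supporting affine functions at points of this ball, we may suppose that it is Lipschitz. For small $t>0$, the function $\varphi := \frac12\|\cdot\|^2 + t\phi$ lies in $\cC_\tau$, and $\nu_0(\{D_0\varphi \geq \delta\})>0$ for some $\delta>0$. Proposition \ref{prop:Attack} with $\eps=0$ then gives two distinct minimizers for the three inputs $\nu_1,\nu_2,\nu_3$.
\end{proof}

By a theorem of Zaj\'i\v{c}ek \cite{Zaj}, the condition in $(c)$ says that $\nu_0$ gives no mass to hypersurfaces that are graphs of differences of convex functions. Gigli \cite{Gig} showed that the same condition is necessary and sufficient for the conclusion of Brenier's theorem to hold for all targets.

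Between this qualitative condition and the hypothesis of Theorem \ref{thm:Sharp}-$(a)$, every intermediate exponent occurs. In case $(i)$ below, the oscillation bound and the extremal density are adapted from \cite[Theorem 2.2 and Remark 2.3]{Ford}.

\begin{cor}[The case of rough anchors]
\label{cor:Rough}
Let $d \geq 2$ and $\alpha \in (0,1)$. Suppose that $\nu_0$ has compact support and that either
\begin{enumerate}
\item[$(i)$] $\nu_0(B(x,r)) \leq Kr^{d-1+\alpha}$ for some $K>0$ and all $x \in \R^d$, $r>0$, or
\item[$(ii)$] $\nu_0$ has a density in $L^q(\R^d)$, where $q = 1/(1-\alpha)$.
\end{enumerate}
Then the aggregator is H\"older resilient in $W_p$ with exponent $\alpha/p$. This exponent is optimal in each of the two classes.
\end{cor}

\begin{proof}
Let $B$ be a ball containing the $L$-neighborhood of $\supp(\nu_0)$, and let $0<r \leq L$. By Proposition \ref{prop:BV}, we have $\int_B D_{2r}\varphi \dd x = O(r)$ uniformly over $\varphi \in \cC_\tau$. In case $(i)$, we use that $D_r\varphi(x) \leq D_{2r}\varphi(x')$ whenever $\|x-x'\| \leq r$ to get
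\[
\int D_r\varphi \dd\nu_0 \leq \int_B D_{2r}\varphi(x')\,\frac{\nu_0(B(x',r))}{|B(0,r)|} \dd x' = O(r^\alpha).
\]
In case $(ii)$, the same bound follows from H\"older's inequality, since $\|D_r\varphi\|_{L^{1/\alpha}(B)} = O(r^\alpha)$ by \eqref{eq:Crude}. Theorem \ref{thm:Upper} then gives the exponent $\alpha/p$.

Conversely, let $\nu_0$ have density $\beta x_1^{\beta-1}$ on $(0,1)^d$ with $\beta \in (0,1)$, and let $\varphi(x) := \frac12\|x\|^2 + \tau|x_1|$. Then $D_r\varphi \geq L$ on the slab $\{|x_1| \leq r\}$, which has mass $r^\beta$ for $r \leq 1$. By Theorem \ref{thm:Lower}, no exponent larger than $\beta/p$ is possible. This anchor satisfies $(i)$ for $\beta=\alpha$, and $(ii)$ for every $\beta>\alpha$.
\end{proof}

\begin{rem}[The real line]
\label{rem:Line}
The assumption $d \geq 2$ in the lower bounds is necessary. For $d=1$, in terms of the quantile functions $q_i$ of $\nu_i$ and $q$ of $\mu$, one has
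\[
\cJ(\mu) = \int_0^1 \Big( \frac1L|q-q_0|^2 + \sum_{i=1}^n \lambda_i|q-q_i| \Big) \dd t.
\]
The pointwise minimizer of the integrand is unique and nondecreasing in each $q_i$, so it is itself a quantile function. Applying the Lipschitz resilience of the scalar regularized median \cite[Theorem 3.17]{BTZ} at each $t$ gives $\omega_p(\eps) \leq L\eps$, for every anchor and every $p$.
\end{rem}

\begin{rem}[What remains open]
We do not know whether the logarithm in Theorem \ref{thm:Anchors}-$(a)$ is needed. For $p>1$, Theorems \ref{thm:Upper} and \ref{thm:Lower} match up to constants when a fixed fraction of $\Omega$ comes from oscillations of size comparable to $L$. This is the case for all the anchors of Theorem \ref{thm:Sharp}-$(a)$ and for the densities $\beta x_1^{\beta-1}$ above, but we have not determined the exact $W_p$-exponent of every individual rough anchor. Finally, we have not tried to optimize the dependence of the lower bounds on the dimension.
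\end{rem}

\end{document}
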